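# Repeated Mistakes in Memory Bounded Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Lipschitz bandits can be solved with near-optimal regret while storing $O(1)$ arms, or $O(\log T)$ bits. The algorithms that do so restart their search in every phase, so they keep returning to arms they have already rejected. We ask how much memory a learner needs to stop repeating its mistakes. Let $z>0$ be the zooming dimension, and let the learner keep $W(t)\gtrsim\log t$ bits at round $t$. We show that the best bound on the gap of the arm played at round $t$ is $\widetilde\Theta(t^{-1/(z+2)})+\Theta(W(t)^{-1/z})$. We also show that the lifetime number of $\epsilon$-suboptimal pulls can be $\widetilde O(\epsilon^{-z-2})$ for all $\epsilon$ if and only if $W(t)\ge\exp((\log t)^{\Omega(1)})$. Thus near-optimal regret, mistake bounds and last-iterate bounds require three different orders of memory.

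## 1 Introduction

In a Lipschitz bandit problem, a learner repeatedly picks an arm from a continuous space in which nearby arms have similar mean rewards. Classical algorithms keep statistics for a growing collection of regions. Recent work shows that regret does not require this. The MBAD algorithm of Anonymous (2024) stores only two arms, and the algorithm of Zhu & Huang (2025) attains regret $\widetilde O(T^{(z+1)/(z+2)})$ with $O(\log T)$ bits.

MBAD saves memory through a round-robin strategy. Each phase starts again from coarse cubes and rediscovers, by playing them, which ones are bad. Regret hardly notices these repeated pulls, because pulls at the finest scale dominate it. A user may notice them, since a recommender that has run for years will still show items it rejected on its first day. An elimination algorithm with full memory never does this.

Is the repetition a feature of round-robin search, or is it forced by the memory limit? Two standard criteria make the question precise. A *mistake bound*, or uniform-PAC bound, limits the lifetime number of pulls with gap above $\epsilon$, for all $\epsilon$ at once. A *last-iterate bound* limits the gap of the arm played at round $t$, for all $t$ at once. We determine how both depend on memory.

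**Table 1:** Best attainable guarantees. Near-optimal regret is possible in every row. The last two mistake bounds are tight up to $\log\log(1/\epsilon)$ factors (Theorem 4).

| Bits at round $t$ | Pulls with gap above $\epsilon$ | Gap at round $t$ |
|---|---|---|
| $\Theta(\log t)$ | $\epsilon^{-z-2}\,2^{(\log(1/\epsilon))^{1-o(1)}}$ | $\Theta((\log t)^{-1/z})$ |
| $2^{(\log t)^{1/a}}$, $a>1$ | $\epsilon^{-z-2}\log^a(1/\epsilon)$ | $\Theta(2^{-(\log t)^{1/a}/z})$ |
| $t^\alpha$, $0<\alpha<\frac z{z+2}$ | $\epsilon^{-z-2}\log(1/\epsilon)$ | $\Theta(t^{-\alpha/z})$ |

### 1.1 Our Contributions

Our main tool is a *relapse lemma*. A learner with far fewer than $\epsilon^{-z}$ bits cannot remember which regions of width $\epsilon$ are good. It must nevertheless return to the good regions, because any of them may hide a peak that was too small to detect earlier. Each return costs $\Omega(\epsilon^{-z-2})$ new mistakes. This holds for every learner, even one with a free clock and free randomness.

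We match the resulting lower bounds with the Stored Map Adaptive Discretization (SMAD) algorithm. Together, the bounds give the following results.

- **Last iterate.** We find the optimal dependence on memory up to a constant factor. The near-optimal rate requires $\widetilde\Theta(t^{z/(z+2)})$ bits.
- **Mistakes.** A near-optimal mistake bound is impossible with polylogarithmic memory, but it does not need polynomial memory. With $2^{(\log t)^{1/a}}$ bits, the optimal exponent of $\log(1/\epsilon)$ is exactly $a$.
- **Logarithmic memory.** The mistake bound $\epsilon^{-z-2-o(1)}$ remains attainable, but the extra factor cannot be reduced to $2^{(\log(1/\epsilon))^\gamma}$ for any $\gamma<1$.

### 1.2 Related Work

**Lipschitz bandits.** Kleinberg (2004) gave nearly tight worst-case regret bounds. Kleinberg et al. (2019) and Bubeck et al. (2011) obtained instance-dependent bounds by adaptive discretization. Feng et al. (2022) attain the same rate by eliminating dyadic cubes and storing the survivors.

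**Guarantees beyond regret.** Uniform-PAC bounds were introduced by Dann et al. (2017), and uniform last-iterate bounds by Liu et al. (2024). The latter show that elimination algorithms have near-optimal last-iterate bounds in finite and linear bandits, while lil'UCB does not. That separation concerns a family of algorithms, whereas ours concerns all algorithms with a given memory. We know of no earlier memory trade-off for either criterion.

**Memory-efficient learning.** Liau et al. (2018) study finite bandits in constant space. Zhu & Huang (2025) show that $\Theta(\log T)$ bits are necessary and sufficient for near-optimal Lipschitz regret. The closest lower bounds to ours are the memory–batch trade-offs of Huang et al. (2026) and Lyu & Huang (2026). We borrow from them the two-scale hard instances and the change of measure that charges only the first pulls of a region. Their information bound relies on actions being fixed within a batch, and it gives no additional loss for a fully adaptive learner. Our learner can recover forgotten information by sampling, so we must bound the cost of that recovery and show that it recurs. For this we combine a new potential argument with a union bound over memory states in the style of Borodin & Cook (1982).

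Our algorithm builds on the repeated tree traversals of Anonymous (2024) and Zhu & Huang (2025). Storing the top of a tree and iteratively deepening below it is an old idea in heuristic search (Korf, 1985; Sen & Bagchi, 1989). Lyu & Huang (2026) also store active cubes as bit vectors.

## 2 Problem Setup and Preliminaries

**Notations.** We write $\log$ for the base-2 logarithm, $[K]=\{1,\dots,K\}$, $(u)_+=\max\{u,0\}$ and $r_j=2^{-j}$. The arm space $\mathcal X=[0,1]^d$ carries the sup norm, and $B(x,r)$ is a closed ball in $\mathcal X$. Hidden constants may depend on $d$, on the parameters $z,A,\delta$ below, and on fixed exponents such as $a$ and $\alpha$.

### 2.1 Problem Setup

In round $t=1,2,\dots$ the learner pulls an arm $x_t\in\mathcal X$. It receives a fresh reward in $[0,1]$ from that arm's distribution, whose mean is $\mu(x_t)$. The function $\mu$ is unknown and 1-Lipschitz. Let $\mu^*=\max\mu$ and $\Delta(x)=\mu^*-\mu(x)$. A pull with $\Delta(x_t)>\epsilon$ is an *$\epsilon$-mistake*, and $N(\epsilon)$ is the number of $\epsilon$-mistakes in the whole infinite run.

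Fix $\delta\in(0,1/4]$ and a class of instances.

- A nonincreasing function $F:(0,1]\to[0,\infty)$ is a *mistake bound* for a learner if $\mathbb P[\forall\epsilon:\ N(\epsilon)\le F(\epsilon)]\ge1-\delta$ on every instance.
- A positive nonincreasing sequence $g(t)\to0$ is a *last-iterate bound* if $\mathbb P[\forall t:\ \Delta(x_t)\le g(t)]\ge1-\delta$ on every instance.

We measure memory in bits, since one real-valued arm could encode the entire history. A constant number of arms and their statistics, stored to polynomial precision, take $O(\log t)$ bits.

Let $W\ge1$ be nondecreasing. A *$W$-learner* has a random seed $\omega$ and a fixed initial state $s_0$. Its state $s_t$ lies in a fixed set of at most $2^{W(t)}$ elements. The arm $x_t$ is a function of $(t,\omega,s_{t-1})$. The state $s_t$ is a function of these and the new reward. The seed, the clock and computation within a round are free.

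### 2.2 Dyadic Cubes and Zooming Dimension

A cube of *depth* $j$ is one of the $2^{dj}$ closed dyadic cubes of side $r_j$. A cube $C$ has center $x_C$ and $2^d$ children. For $z\in(0,d]$, the class $\mathcal L(z,A)$ consists of the instances in which, for every $j\ge0$, at most $A2^{zj}$ cubes of depth $j$ contain a point with gap at most $r_j$.

All guarantees refer to this class. We assume $A\ge A_0$ for a sufficiently large constant $A_0(d,z)\ge1$. For $z=d$, the class contains every Lipschitz instance.

For integers $j,m\ge0$,
$$
\#\{C\text{ of depth }j:\ \Delta(x_C)\le2^mr_j\}\le A\,2^{z(j-m)+dm}.\tag{1}
$$
For $m\le j$, this follows by counting ancestors at depth $j-m$. For $m>j$, the right side is at least $2^{dj}$.

## 3 Warm Up: Last-Iterate Lower Bound

**Construction overview.** We place about $\epsilon^{-z}$ disjoint cells of width $\Theta(\epsilon)$ in $\mathcal X$. Each cell independently contains an *island* of height $2\epsilon$ with probability one half. Every pull in a cell without an island is an $\epsilon$-mistake.

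At round $\tau$, any island could still hide a spike of height about $\tau^{-1/(z+2)}$. A learner with a mistake bound must find such a spike by a deadline, so it must revisit a constant fraction of the islands. With little memory, it can tell island cells from empty ones only by pulling each about $\epsilon^{-2}$ times.

**Theoretical result.** Appendix A proves the following lemma.

**Lemma 1 (Relapse).** *There is a constant $c\in(0,1)$ such that, for each $\epsilon\in(0,c]$, some prior on finitely many Bernoulli instances in $\mathcal L(z,A)$ has the following property. Let a $W$-learner have mistake bound $F$, and let $\mathcal S$ be any event with probability at least $3/4$ under each of these instances. For an integer $\tau\ge1$, put*
$$
\rho=c\min\{\epsilon,\tau^{-1/(z+2)}\},\qquad \tau^+=\lfloor F(\rho)+\rho^{-2}\rfloor .
$$
*If $W(\tau)\le c\epsilon^{-z}$, then $\tau^+>\tau$ and*
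$$
\mathbb E\big[\mathbf 1_{\mathcal S}\cdot\#\{t\in(\tau,\tau^+]:\Delta(x_t)>\epsilon\}\big]\ge c\,\epsilon^{-z-2}.
$$

**Theorem 1.** *Every last-iterate bound $g$ of a $W$-learner satisfies, for all $t$,*
$$
g(t)=\Omega\big(t^{-1/(z+2)}+W(t)^{-1/z}\big).
$$

A last-iterate bound forbids all $g(t)$-mistakes after round $t$, so a single application of Lemma 1 gives the second term. The proof is in Appendix B.

Knowing a horizon $T$ does not help, because the proof of Lemma 1 uses the learner's guarantee only up to round $\tau^+$. If $g(t)=t^{-1/(z+2)}\operatorname{polylog}(T)$ for $t\le T$, we may take $\tau=T/\operatorname{polylog}(T)$. The learner then needs $\widetilde\Omega(T^{z/(z+2)})$ bits.

## 4 Mistake Lower Bound

**Overview.** A mistake bound permits relapses but limits their number. Define the *overhead* of $F$ by
$$
G(h)=\max\Big\{2,\ \sup_{2^{-h}\le\epsilon\le1}\epsilon^{z+2}F(\epsilon)\Big\}.
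$$
Thus $F=\widetilde O(\epsilon^{-z-2})$ means $G(h)\le h^{O(1)}$ for large $h$.

Fine and coarse scales compete. A small overhead at fine scales means early deadlines for finding spikes. Early deadlines force frequent relapses, and these raise the overhead at coarse scales.

**Theoretical result.**

**Theorem 2.** *Let a $W$-learner have a mistake bound with overhead $G$, and let $c$ be as in Lemma 1. Whenever $2^{-h}\le c$ and $W(T)\le c2^{zh}$,*
$$
\log T\le(z+2)h+O\big(G(h)\log G(\log T)\big).
$$

The prior in Lemma 1 does not depend on $\tau$, so mistakes in consecutive windows add up. Each window multiplies the time by $O(G(\log T))$, and the learner can afford only $O(G(h))$ windows. Appendix B gives the details.

## 5 Stored Map Algorithm

**Algorithm overview.** SMAD follows a schedule of integer depths $0=H_0<H_1=1<H_2<\cdots$, with $H_{k+1}\le2H_k$ for $k\ge1$. Phase $k$ searches the dyadic tree down to depth $H_k$. It rejects cubes by comparing them with a lower estimate $\theta$ of $\mu^*$. Rewards are first randomly rounded to $\{0,1\}$, preserving their means. The algorithm does not use $z$ or $A$.

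**The map.** Rejections near the root are made permanent in a *map* of depth $\ell$. The root is *live*. Each live cube of depth less than $\ell$ has $2^d$ bits, stored in breadth-first order, that mark each child as live or rejected. A cube is *dead* if it or an ancestor is marked rejected. The map grows by one level whenever memory permits and $\theta$ is accurate enough.

**Test strategy.** Put
$$
\Lambda_j=(d+1)j+\lceil\ln(1/\delta)\rceil,\qquad \lambda_k=\lceil d+3+2\ln(H_k/\delta)\rceil .
$$
A *careful test* of a depth-$j$ cube averages $4^j\Lambda_j$ pulls of its center. A *quick test* in phase $k$ averages $4^j\lambda_k$ pulls. Each cube receives at most two careful tests in the whole run, and all its other tests are quick. Quick tests protect the optimal cube but may let some bad cubes through. They save a factor of about $\log(1/\epsilon)$, which is needed to match Theorem 2.

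**Algorithm 1** SMAD

1. $\theta\leftarrow0$, $\ell\leftarrow0$.
2. For $k=1,2,\dots$: run VISIT$(\mathcal X)$. If this phase tested no cube of depth $H_k$, play arm $0$ forever.

**Algorithm 2** VISIT$(C)$, where $C$ has depth $j$ and $t$ counts the rounds played so far

1. While $\ell<H_{k-1}$ and $2^d\cdot\#\{\text{live cubes}\}\le W(t)/2$: run EXTEND.
2. If $C$ is dead, return.
3. If $\ell<j\le H_{k-1}$, obtain $\hat\mu$ from a quick test of $C$.
4. If $j>H_{k-1}$, obtain $\hat\mu$ from a careful test of $C$, and set $\theta\leftarrow\max\{\theta,\hat\mu-r_j\}$.
5. If $j>\ell$ and $\hat\mu<\theta-2r_j$, return.
6. If $j<H_k$, run VISIT on the children of $C$ in lexicographic order.

**Algorithm 3** EXTEND

1. Test carefully each child of each live cube of depth $\ell$. Mark it live if its estimate is at least $\theta-2r_{\ell+1}$, and rejected otherwise.
2. $\ell\leftarrow\ell+1$.

**Theoretical result.** For a sufficiently large constant $C_0$, define
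$$
L(h)=\max\big(\{h+3\}\cup\{\log t:\ W(t)\le C_02^{zh}\}\big),
$$
$$
\Phi(h)=\#\{k\ge1:H_{k-1}\le L(h)\},\qquad D(h)=\max\{H_k-H_{k-1}:H_{k-1}\le h+3\}.
$$

**Theorem 3.** *There is a constant $B_0(d)$ such that SMAD is a $W$-learner whenever $W(t)\ge B_0\log(2t)$ for all $t$. On every instance in $\mathcal L(z,A)$, the following hold with probability at least $1-\delta$.*

*(i) For all integers $h\ge1$,*
$$
N(2^{-h})=O\Big(2^{(z+2)h}\big[h\,2^{(d+2)D(h)}+\Phi(h)\log L(h)\big]\Big).
$$

*(ii) If $H_k=k$ and $W(2t)\le2W(t)$ for all $t$, then for all $t$,*
$$
\Delta(x_t)=O\Big(\big(\log(2t)/t\big)^{1/(z+2)}+W(t)^{-1/z}\Big).
$$

In (i), the first term pays for descending several levels with an outdated $\theta$. The second pays for the phases that run before the map reaches depth about $h$. The proof is in Appendix C.

## 6 The Resulting Trade-offs

Theorems 1 and 3(ii) determine the last-iterate rate. For mistakes, we choose the schedule to balance the two terms in Theorem 3(i). Call an overhead *attainable* if some $W$-learner has a mistake bound with that overhead.

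**Theorem 4.** *Assume $W(t)\ge B_0\log(2t)$.*

*(a) If $W(t)=B_0\log(2t)+2^{(\log t)^{1/a}}$ with $a>1$, then overhead $O(h^a)$ is attainable and overhead $o(h^a/\log h)$ is not.*

*(b) A mistake bound $\widetilde O(\epsilon^{-z-2})$ is attainable if and only if there is $\gamma>0$ with $W(t)\ge2^{(\log t)^\gamma}$ for all large $t$.*

*(c) If $W$ is polylogarithmic, then overhead $2^{O(h/\log h)}$ is attainable, and overhead $O(2^{h^\gamma})$ is not attainable for any $\gamma\in(0,1)$.*

*(d) If $W(t)=B_0\log(2t)+t^\alpha$ with $0<\alpha<z/(z+2)$, then overhead $O(h\log h)$ is attainable and overhead $o(h/\log h)$ is not.*

Appendix D contains the proof.

## 7 Conclusion and Discussion

Returning to rejected arms is unavoidable for a Lipschitz bandit learner that has little memory and converges on every instance. Logarithmic memory suffices for near-optimal regret. Near-optimal mistake bounds require $\exp((\log t)^{\Omega(1)})$ bits, and near-optimal last-iterate bounds require $\widetilde\Theta(t^{z/(z+2)})$ bits.

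Parts (a) and (d) of Theorem 4 leave gaps of one and two factors of $\log\log(1/\epsilon)$, respectively. Our constants grow exponentially with $d$, and we have not optimized running time. The lower bounds need many separated near-optimal regions, so they do not cover $z=0$.

## A Proof of Lemma 1

We take $c$ sufficiently small. No hidden constant in this appendix depends on $c$.

### A.1 The Instances

Let $\Gamma\subseteq\mathcal X$ be the product of $d$ copies of the Cantor set obtained from $[0,1]$ by repeatedly keeping the two end intervals of relative length $2^{-d/z}$. For $z=d$, this is all of $\mathcal X$. Its natural probability measure gives mass $\Theta(r^z)$ to $B(x,r)$ for all $x\in\Gamma$ and $r\le1$. Volume comparison gives two facts.

- **(R1)** At most $A_02^{zj}$ cubes of depth $j$ meet $\{x:\operatorname{dist}(x,\Gamma)\le4r_j\}$.
- **(R2)** For $x\in\Gamma$ and $r'\le r\le1$, the set $\Gamma\cap B(x,r)$ contains $\Omega((r/r')^z)$ points at pairwise distances greater than $r'$.

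Choose $p_0,\dots,p_K\in\Gamma$ at pairwise distances greater than $32\epsilon$, with $K=\Omega(\epsilon^{-z})$. The *cells* $I_i=B(p_i,16\epsilon)$ are disjoint. For $V\in\{0,1\}^K$, define
$$
\varphi_i(x)=\min\big\{2\epsilon,\ (4\epsilon-\|x-p_i\|/4)_+\big\},
$$
$$
\mu_V(x)=\tfrac12-\tfrac14\operatorname{dist}(x,\Gamma)+\varphi_0(x)+\sum_{i\in[K]}V_i\varphi_i(x).
$$
The prior draws $V$ uniformly, and rewards are Bernoulli. The maximum of $\mu_V$ is $\frac12+2\epsilon$. If $V_i=0$, every arm in $I_i$ has gap at least $2\epsilon$.

For $\rho\le\epsilon/4$, an index $i$ with $V_i=1$, and $q\in\Gamma\cap B(p_i,4\epsilon)$, define the spiked instance
$$
\mu_{V,q}(x)=\mu_V(x)+(2\rho-\|x-q\|/4)_+ .
$$
Its maximum is $\frac12+2\epsilon+2\rho$. It agrees with $\mu_V$ outside $B(q,8\rho)\subseteq I_i$, and every arm outside that ball has gap at least $2\rho$.

All these functions are 1-Lipschitz and take values in $[1/4,3/4]$. Each satisfies $\Delta(x)\ge\operatorname{dist}(x,\Gamma)/4$, so each belongs to $\mathcal L(z,A)$ by (R1).

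By (R2), we can fix in each set $\Gamma\cap B(p_i,4\epsilon)$ the same number $M=\Omega((\epsilon/\rho)^z)$ of *sites* $q$ whose balls $B(q,8\rho)$ are disjoint. Put
$$
m=\lfloor\rho^{-2}/200\rfloor,\qquad u=\lfloor F(\rho)\rfloor+m,\qquad \eta=1/256,\qquad n=\lfloor\eta^2/(2\epsilon^2)\rfloor .
$$
For small $c$ we have $m=\Omega(\rho^{-2})$, $n=\Omega(\epsilon^{-2})$ and $1\le n\le m/32$.

### A.2 Every Site Must Be Searched

**Lemma 2.** *Let $V_i=1$, and let $q$ be a site in $I_i$. Let $\mathcal E_q$ be the event that $B(q,8\rho)$ receives at least $m$ pulls in the first $u$ rounds. Then $\mathcal E_q$ has probability at least $1/2$ under $\mu_V$.*

*Proof.* Under $\mu_{V,q}$, every pull outside the ball is a $\rho$-mistake. So $\mathcal E_q$ has probability at least $3/4$ under that instance.

The event is determined by the seed and the transcript stopped at round $u$ or at the $m$-th pull in the ball, whichever comes first. For $p,p'\in[1/4,3/4]$, the Bernoulli divergence is at most $\frac{16}3(p-p')^2$. By the chain rule, the stopped transcripts under the two instances have KL divergence at most $m\cdot\frac{16}3(2\rho)^2\le\frac18$. By Pinsker's inequality, the two probabilities differ by at most $1/4$. ∎

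### A.3 Empty Cells Cannot Be Avoided

Call $i\in[K]$ *heavy* if $I_i$ receives at least $n$ pulls in the window $(\tau,\tau^+]$. If the window is empty, no index is heavy. Let $P$ and $Q$ count the heavy indices with $V_i=1$ and $V_i=0$, respectively.

**Lemma 3.** $\mathbb E[(P/2-Q)_+]\le W(\tau)+1+K/128$.

*Proof.* Let $Z=(3/2)^P(1/2)^Q$, and fix the seed. For a fixed state $s$, consider the experiment that draws $V$ uniformly and runs the learner through the window, starting from $s$. Let $f_s(V)$ be the conditional expectation of $Z$ given $V$ in this experiment. We claim that
$$
\mathbb E f_s(V)\le(1+\eta)^K.\tag{2}
$$

In the experiment, the rewards seen so far determine the next arm, and each reward's law depends on at most one coordinate of $V$. The posterior of $V$ is therefore a product measure. Let $\pi_i$ be the posterior probability that $V_i=1$, and let $n_i$ count the pulls of $I_i$ so far in the window.

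A pull of $x\in I_i$ changes only $\pi_i$ and $n_i$. Let $p\in[1/4,3/4]$ be the predictive probability of reward 1. By Bayes' rule, the increment of $\pi_i$ has conditional mean zero and conditional variance
$$
\frac{(\pi_i(1-\pi_i)\varphi_i(x))^2}{p(1-p)}\le2\epsilon^2 .
$$
Define
$$
U_i=\begin{cases}1+\dfrac\eta2+\dfrac{(\pi_i-\frac12)^2+2\epsilon^2(n-n_i)}{2\eta},&n_i<n,\\[2mm] \frac12+\pi_i,&n_i\ge n.\end{cases}
$$
Each $U_i$ is a positive supermartingale. Before the $n$-th pull, this follows from the variance bound. At the $n$-th pull, we also use $w\le\eta/2+w^2/(2\eta)$ with $w=\pi_i-\frac12$. After that pull, $U_i$ is a martingale.

At most one factor changes in each round, so $\prod_iU_i$ is a supermartingale. Its initial value is at most $(1+\eta)^K$, because $2\epsilon^2n\le\eta^2$. At the end of the window,
$$
\mathbb E[Z\mid\text{rewards}]=\prod_{i\text{ heavy}}\big(\tfrac12+\pi_i\big)\le\prod_iU_i ,
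$$
since $U_i\ge1$ for the other indices. This proves (2).

In the actual run, given $V$ and $s_\tau=s$, the window has the same law as in the experiment given $V$. Hence
$$
\mathbb EZ=\mathbb E\sum_s\mathbb P[s_\tau=s\mid V]\,f_s(V)\le\sum_s\mathbb Ef_s(V)\le2^{W(\tau)}(1+\eta)^K .
$$
Now average over the seed. Since $2^{(P/2-Q)_+}\le1+Z$, Jensen's inequality gives
$$
\mathbb E[(P/2-Q)_+]\le\log(1+\mathbb EZ)\le W(\tau)+1+2\eta K .\qquad∎
$$

### A.4 Completing the Proof

Take $\rho$ as in Lemma 1, so that $u\le\tau^+$. We have $KMm=\Omega(\rho^{-z-2})$ and $\rho^{-z-2}\ge c^{-z-2}\tau$. Hence $KMm\ge32\tau$ for small $c$.

Let $Y_i$ count the pulls of $I_i$ in the first $\tau$ rounds. For each $i$ with $V_i=1$,
$$
m\sum_{\text{sites }q\in I_i}\mathbf 1_{\mathcal E_q}\le Y_i+n+Mm\,\mathbf 1\{i\text{ is heavy}\}.
$$
Indeed, the left side is at most $Mm$. It is also at most the number of pulls of $I_i$ up to round $\tau^+$.

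By Lemma 2, $\mathcal S\cap\mathcal E_q$ has probability at least $1/4$ under $\mu_V$. Multiply the inequality by $\mathbf 1_{\mathcal S}$, sum over the indices with $V_i=1$, and take expectations. This gives
$$
KMm/8\le\tau+Kn+Mm\,\mathbb E[\mathbf 1_{\mathcal S}P].
$$
Thus $\mathbb E[\mathbf 1_{\mathcal S}P]\ge K/16$, and in particular the window is nonempty.

For small $c$, the assumption $1\le W(\tau)\le c\epsilon^{-z}$ implies $W(\tau)+1\le K/128$. Lemma 3 then gives
$$
\mathbb E[\mathbf 1_{\mathcal S}Q]\ge\tfrac12\mathbb E[\mathbf 1_{\mathcal S}P]-\mathbb E[(P/2-Q)_+]\ge K/64 .
$$
The window contains at least $nQ$ pulls with gap above $\epsilon$, and $nK/64\ge c\epsilon^{-z-2}$ for small $c$. ∎

## B Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The learner has the mistake bound $F(\epsilon)=\#\{t:g(t)>\epsilon\}$. Fix $t$. We may assume that $g(t)$ is below any given positive constant, since otherwise the claim is immediate.

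Suppose $W(t)\le c\,g(t)^{-z}$. Apply Lemma 1 with $\epsilon=g(t)$, $\tau=t$ and $\mathcal S=\{\forall t':\Delta(x_{t'})\le g(t')\}$. On $\mathcal S$ there is no $\epsilon$-mistake after round $t$, which contradicts the lemma. Hence $g(t)\ge(c/W(t))^{1/z}$.

For the other term, apply Lemma 2 with $\epsilon=c$ and $\rho=g(t)$ to the $M$ sites of one island. Their balls are disjoint, so $u\ge Mm/2$. Therefore
$$
t>F(\rho)\ge(M/2-1)m=\Omega(\rho^{-z-2}).\qquad∎
$$

**Proof of Theorem 2.** Let $\epsilon=2^{-h}$. We may assume $T>\epsilon^{-z-2}$. Put $\tau_1=\lceil\epsilon^{-z-2}\rceil$, and put $\tau_{i+1}=\tau_i^+$ as long as $\tau_i\le T$. By Lemma 1, the sequence increases strictly. Let $J\ge1$ be the last index with $\tau_J\le T$.

Apply Lemma 1 to the $J$ disjoint windows, with $\mathcal S=\{N(\epsilon)\le F(\epsilon)\}$. Summing gives
$$
Jc\epsilon^{-z-2}\le\mathbb E[\mathbf 1_{\mathcal S}N(\epsilon)]\le F(\epsilon),
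$$
so $J\le G(h)/c$.

For $\tau_1\le\tau\le T$, we have $\rho=c\tau^{-1/(z+2)}$. Also $1/\rho\le\tau$, because $\tau^{(z+1)/(z+2)}\ge1/\epsilon\ge1/c$. Hence
$$
\tau^+\le2\rho^{-z-2}G(\log T)=2c^{-z-2}G(\log T)\,\tau .
$$
It follows that $T<\tau_{J+1}\le2\epsilon^{-z-2}\big(2c^{-z-2}G(\log T)\big)^J$. Taking logarithms and using $G\ge2$ finishes the proof. ∎

## C Proof of Theorem 3

### C.1 Memory

By line 1 of VISIT, the map never exceeds $W(t)/2$ bits. Phase $k\ge2$ starts only after a test at depth $H_{k-1}$. During that phase we therefore have $t\ge4^{H_{k-1}}$ and $H_k\le\log t$.

As in MBAD, no recursion stack is needed, because a cube's address determines its parent and its next sibling. Besides the map, the algorithm stores $t$, $k$, $\ell$, two cube addresses, a pull counter, a reward sum, $\theta$ and a constant number of control bits. The value of $\theta$ is specified by a depth and an integer at most $t$. For a suitable $B_0(d)$, these take at most $\frac12B_0\log(2t)$ bits on every run.

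### C.2 The Clean Event

Draw in advance independent samples for every possible test. There are two careful tests per cube of positive depth, and one quick test per cube and phase. Fix nested cubes $C_0^*\supset C_1^*\supset\cdots$, one at each depth, that contain a maximizer. The *clean event* consists of three conditions.

- **(E1)** Every careful estimate at depth $j$ has error at most $r_j$.
- **(E2)** For all $k$ and $1\le j\le H_{k-1}$, the quick estimate of $C_j^*$ in phase $k$ has error at most $r_j$.
- **(E3)** For all $k$, $1\le j\le H_{k-1}$ and $m\ge3$, at most $A2^{z(j-m)}8^{-m}/H_k$ cubes of depth $j$ have both $\Delta(x_C)\le2^{m+1}r_j$ and a phase-$k$ quick estimate above $\mu(x_C)+2^{m-2}r_j$.

By Hoeffding's inequality, (E1) fails with probability at most $\sum_{j\ge1}4\cdot2^{dj}e^{-2\Lambda_j}\le\delta/3$. Similarly, (E2) fails with probability at most $\sum_k2H_ke^{-2\lambda_k}\le\delta/3$, where we use $H_k\ge k$.

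In (E3), each cube has such an overestimate with probability at most $e^{-2\cdot4^{m-2}\lambda_k}\le e^{-2(m+1)\lambda_k}$. By (1) and Markov's inequality, the condition fails for a given $(k,j,m)$ with probability at most
$$
H_k\,2^{(d+3)(m+1)}e^{-2(m+1)\lambda_k}\le H_k\,e^{-(m+1)\lambda_k}.
$$
The sum over $m$, $j$ and $k$ is at most $\sum_k2H_k^2e^{-4\lambda_k}\le\delta/3$. From now on we assume the clean event.

By (E1), $\theta\le\mu^*$ at all times. Every estimate of $C_j^*$ is at least $\mu^*-\frac32r_j$, so this cube is never rejected. Every phase therefore reaches its target depth, and throughout phase $k$,
$$
\theta\ge\mu^*-3r_{H_{k-1}}.\tag{3}
$$
For $k=1$, this holds because $\theta\ge0$. Consequently, a depth-$j$ cube that passes a careful test in phase $k$ satisfies
$$
\Delta(x_C)\le3r_j+3r_{H_{k-1}}.\tag{4}
$$

EXTEND tests only depths $j\le H_{k-1}$, so every live cube of depth $j$ has $\Delta(x_C)\le6r_j$. Every pull lies in a live cube of the current map depth $\ell$. Using (1) and $z>0$, we obtain
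$$
\Delta(x_t)<8r_\ell,\qquad\#\{\text{live cubes}\}=O(2^{z\ell}).\tag{5}
$$

### C.3 Counting Pulls

Consider a test of a cube $C$ in phase $k$. Let its parent $C'$ have depth $j$, so that $\Delta(x_C)\le\Delta(x_{C'})+r_j/4$. We give the test a type and a *level* $i\ge0$, in such a way that $\Delta(x_C)<2^{4-i}$.

**Type 1: $\Delta(x_{C'})\le8r_j$.** The level is $i=j$. This type includes all tests made by EXTEND. By (1), there are $O(2^{zi})$ such cubes. Their careful tests use $O((i+1)2^{(z+2)i})$ pulls in the whole run. Their quick tests use $O(\lambda_k2^{(z+2)i})$ pulls in phase $k$.

**Type 2: $\Delta(x_{C'})>8r_j$ and $j\le H_{k-1}$.** The parent is not live, so it passed a quick test in this phase. Choose $m\ge3$ with $2^mr_j<\Delta(x_{C'})\le2^{m+1}r_j$. The level is $i=j-m$, which is positive because gaps are at most 1.

By (3), the parent's estimate was at least $\mu^*-5r_j$. It therefore exceeded $\mu(x_{C'})$ by more than $(2^m-5)r_j\ge2^{m-2}r_j$, so the parent is counted in (E3). The test of $C$ uses at most $4^{j+1}H_k\lambda_k$ pulls, because $\Lambda_{j+1}\le H_k\lambda_k$. The number of type 2 pulls of level $i$ in phase $k$ is thus at most
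$$
\sum_{m\ge3}A2^{zi}8^{-m}\cdot2^d\cdot4^{i+m+1}\lambda_k=O(\lambda_k2^{(z+2)i}).
$$

**Type 3: $\Delta(x_{C'})>8r_j$ and $j>H_{k-1}$.** The level is $i=H_{k-1}$. The parent passed a careful test in this phase, so (4) gives $\Delta(x_C)<8r_i$. By (1), there are $O(2^{zi+d(j'-i)})$ such cubes at each depth $j'\le H_k$. In phase $k$, they use $O\big(H_k2^{(z+2)i+(d+2)(H_k-H_{k-1})}\big)$ pulls.

### C.4 Proof of Part (i)

Only tests of level at most $h+3$ can contain $2^{-h}$-mistakes. Among these, the careful tests of type 1 and all tests of type 3 use $O(h\,2^{(z+2)h+(d+2)D(h)})$ pulls in total. For type 3, we used that the levels $H_{k-1}$ are distinct and that $H_k\le2h+6$.

The remaining tests of level at most $h+3$ are made in lines 3 and 4 of VISIT. They use $O(\lambda_k2^{(z+2)h})$ pulls in phase $k$. Suppose one of them contains a $2^{-h}$-mistake. By (5), $\ell\le h+2$ when the test starts.

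At that moment the loop in line 1 has just stopped. So either $H_{k-1}=\ell\le h+2$, or $k\ge2$ and
$$
W(t)<2^{d+1}\#\{\text{live cubes}\}\le C_02^{zh}.
$$
In the second case, $H_{k-1}\le\log t\le L(h)$. Thus $H_{k-1}\le L(h)$ in both cases. There are $\Phi(h)$ such phases, and each has $\lambda_k=O(\log L(h))$. Adding the contributions proves (i).

### C.5 Proof of Part (ii)

With $H_k=k$, there are no tests of type 3. Fix a round $t$, and let $\ell$ be the map depth in that round. By (5), it suffices to bound $r_\ell$.

Call a round *early* if it belongs to EXTEND or to a phase $k\le\ell+1$. Up to round $t$, the tests of EXTEND have level at most $\ell$. The tests of phase $k$ have level at most $k-1$. By Section C.3, the first $t$ rounds contain $O((\ell+1)2^{(z+2)\ell})$ early rounds.

Suppose all rounds in $(t/2,t]$ are early. Then $t=O((\ell+1)2^{(z+2)\ell})$. Since $\ell\le\log t$, this gives $r_\ell=O((\log(2t)/t)^{1/(z+2)})$.

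Otherwise, some round in $(t/2,t]$ belongs to a test in line 3 or 4 of VISIT, in a phase $k\ge\ell+2$. Let $t_0$ rounds precede this test. The map depth was then at most $\ell<H_{k-1}$, so the loop in line 1 stopped for lack of memory. By (5), $W(t_0)=O(2^{z\ell})$.

The test lasts $O(k4^k)$ rounds. Phase $k-1$ contained a test of at least $(k-1)4^{k-1}$ rounds, so the present test lasts $O(t_0)$ rounds and $t=O(t_0)$. The doubling condition gives $W(t)=O(W(t_0))$. Hence $r_\ell=O(W(t)^{-1/z})$. ∎

## D Proof of Theorem 4

Since $N$ is nonincreasing, Theorem 3(i) extends from dyadic $\epsilon$ to all $\epsilon$. Below, $h$ and $T$ are large, and the schedule recursions apply for $k\ge1$.

**(a)** Here $L(h)=O(h^a)$. Put $\beta=\min\{1,(a-1)/(d+2)\}$, and use the schedule
$$
H_{k+1}=H_k+\max\{1,\lfloor\beta\log H_k\rfloor\}.
$$
Then $2^{(d+2)D(h)}=O(h^{a-1})$. The schedule has $O(\sqrt{L(h)})$ terms below $\sqrt{L(h)}$, and its later increments are $\Omega(\log L(h))$. Thus $\Phi(h)=O(L(h)/\log L(h))$, and Theorem 3(i) gives overhead $O(h^a)$.

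Suppose $G(h)=o(h^a/\log h)$. Take $T=\lfloor2^{(zh/2)^a}\rfloor$, so that $W(T)\le c2^{zh}$ and $\log G(\log T)=O(\log h)$. Theorem 2 gives $\log T=o(h^a)$, a contradiction.

**(b)** If the condition holds, we may assume $\gamma<1$. Then $L(h)=O(h^{1/\gamma})$, and the upper bound in (a) applies with $a=1/\gamma$.

Conversely, suppose $G(h)=O(h^a)$ with $a\ge1$. Given $T$, define $h$ by $c2^{zh}=W(T)$. Then $h\to\infty$ as $T\to\infty$, and $h=O(\log W(T))$. Theorem 2 gives $\log T=O(h^a\log\log T)$. Hence
$$
\log W(T)=\Omega\big((\log T/\log\log T)^{1/a}\big),
$$
and the condition holds with any $\gamma\in(0,1/a)$.

**(c)** Since $W(t)\ge B_0\log(2t)$, we have $L(h)=O(2^{zh})$. Use the schedule
$$
H_{k+1}=H_k+\lceil H_k/\log(2H_k)\rceil .
$$
Then $D(h)=O(h/\log h)$ and $\Phi(h)=O(\log^2L(h))=O(h^2)$. Theorem 3(i) gives overhead $2^{O(h/\log h)}$.

For the lower bound, let $W(t)\le(\log t)^b$ for large $t$, and suppose $G(h)=O(2^{h^\gamma})$. Put $\beta=z/(2b)$ and $T=\lfloor2^{2^{\beta h}}\rfloor$. Then $W(T)\le2^{zh/2}\le c2^{zh}$. Theorem 2 gives $2^{\beta h}=O(2^{h^\gamma+\gamma\beta h})$, which is false because $\gamma<1$.

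**(d)** Here $L(h)=O(h)$. The schedule $H_k=k$ has $D(h)=1$ and $\Phi(h)=O(h)$, which gives overhead $O(h\log h)$.

Suppose $G(h)=o(h/\log h)$. Choose $\beta$ with $z+2<\beta<z/\alpha$, and take $T=\lfloor2^{\beta h}\rfloor$. Then $W(T)\le c2^{zh}$, and Theorem 2 gives $\beta h\le(z+2)h+o(h)$, a contradiction. ∎
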